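# Stateless Simulation of Random Fields with Aggregated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A stateless simulator answers queries about a huge random function by reading a few words of a shared random tape. Goldreich, Goldwasser and Nussboim (2003) gave one that reports the aggregate of the function over any interval. They asked whether this extends to other sets, and specifically to parities over subcubes. We show that it does not: on a domain of $2^n$ points, parities over $d$-dimensional boxes have a polynomial-time implementation that is statistically indistinguishable from the truth if and only if $d=O(\log n)$.

For sums over boxes in $[N]^d$ with $d$ fixed, we prove that $\Omega((\log N/\log w)^d)$ probes to $w$-bit words are necessary. The bound is attained for Gaussian fields, and earlier bounds had exponent one. Our proof examines the simulator through aggregated feedback, that is, through noisy averages over representative points of the cells of a tree. We deduce a lower bound with the same exponent for succinct $d$-dimensional range counting.

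## 1 Introduction

In the problem of implementing a huge random object, an algorithm must answer queries about a random function whose table is too large to write down. The algorithm is *stateless*: each answer is computed from the query and a fixed random tape. Point queries are easy, because the tape can serve as the table. The difficulty comes from *aggregated queries*, which ask for the sum or parity of the function over a large set. Their answers must be consistent with each other, although they are computed separately.

For intervals, a binary tree of aggregates solves the problem (Gilbert et al. 2002; Goldreich, Goldwasser and Nussboim 2003). The latter authors posed the open problem of going beyond intervals, and singled out parities over subcubes of $\{0,1\}^n$. Bogdanov and Wee (2004) solved a relaxation in which the algorithm keeps state. For Gaussian fields on $[N]^d$, Meng et al. (2023) compute box sums from $O(\log^d N)$ random coefficients. The best lower bound we know for sums is the one-dimensional bound of Viola (2023). Further work is discussed in §5.

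We determine how the cost of statelessness grows with the dimension. The main tool comes from Gaussian process bandits, where Zhang, Tsuchida and Ong (2022) observe a function only through noisy averages over the cells of a tree. In §3 we impose this observation model on the simulator. In §4 we use it to show that each *shape* of cell requires its own probes.

Our **contributions** are:

(i) a negative answer to the subcube problem, with the exact range of dimensions in which box parities can be implemented (Theorem 2, Corollary 2);

(ii) an $\Omega((\log N/\log w)^d)$ lower bound for box sums, which holds even against $w^{O(1)}$ non-adaptive queries and is tight for Gaussian fields (Theorem 1, Corollary 1);

(iii) a proof that $t$-probe range counting on $N^d$ bits needs redundancy $r$ with $r+1\ge N^d/w^{O(t^{1/d})}$, extending the case $d=1$ of Pătraşcu and Viola (2010) (Theorem 3).

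## 2 Formulation and Preliminaries

### 2.1 Motivation

**Aggregated queries.** Stateless access to aggregates is needed in several places.

(1) *Simulation.* Solvers for stochastic differential equations regenerate Brownian increments from a seed (Li et al. 2020). The analogue for space-time noise is a box sum.

(2) *Sketching.* Updating a linear sketch on a whole range requires the sum of its random coefficients over that range (Gilbert et al. 2002).

(3) *Cryptography.* Replacing the tape by a pseudorandom function turns a stateless simulator into a pseudorandom function with efficiently computable aggregates.

**Trees in several dimensions.** A $K$-ary tree of depth $H$ splits an interval at $H$ scales. In $d$ dimensions each coordinate has its own scale, so there are $H^d$ shapes of cells. The known Gaussian construction spends probes on every shape. A lower bound must exclude simulators in which one word, located adaptively and used nonlinearly, serves many shapes.

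### 2.2 Problem setting

We write $[N]=\{0,\dots,N-1\}$ and $\log=\log_2$. A *box* is a product of $d$ intervals. For $f:[N]^d\to\mathbb R$, the *prefix sums* are
$$F(x)=\sum_{y\le x}f(y),$$
where the inequality is coordinatewise. A prefix sum is a box sum, and a box sum is a signed combination of at most $2^d$ prefix sums.

**Assumption 1.** The values $f(y)$ are i.i.d., with mean $m$ and variance $\sigma^2\in(0,\infty)$.

Uniform bits, Poisson counts and Gaussian white noise all satisfy this assumption.

**Definition 1 (Stateless simulator).** A *tape* $R=(R_z)$ is a finite family of independent uniform $w$-bit words. A *$t$-probe simulator*, with $t\ge1$, assigns to each query a decision tree that adaptively reads at most $t$ words and outputs an answer.

The length of the tape and the computation between probes are unrestricted.

**Definition 2 (Accuracy).** A simulator for sums is *$Q$-accurate* if, for every fixed list of at most $Q$ queries, the tape and the field can be coupled so that with probability at least $1/2$ all answers on the list are within $1$ of the true sums.

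This is a weak requirement. It holds whenever the simulated and true answers on each such list are within total variation distance $1/2$.

**Definition 3 (Close implementation; Goldreich, Goldwasser and Nussboim 2003).** On a domain of $2^n$ points, a *close implementation* is a stateless simulator running in time $\mathrm{poly}(n)$ that no computationally unbounded observer making $\mathrm{poly}(n)$ queries can distinguish from the true object with non-negligible advantage. It is *truthful* if, for every tape, its answers are the aggregates of some function with the prescribed range.

None of our lower bounds assumes truthfulness.

### 2.3 Information carried by one word

Let $R_{-z}$ be the tape without word $z$. Information is measured in nats unless stated otherwise. We use the following standard facts.

**Proposition 1.**

(a) Whether a query reads word $z$ is determined by $R_{-z}$. If it does not read $z$, its answer is also determined by $R_{-z}$.

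(b) For every random variable $Y$, $\;I(R;Y)\le\sum_z I(R_z;Y\mid R_{-z})$.

## 3 Algorithm: Aggregated Read-out

We now describe the procedure through which we observe a simulator for prefix sums. Its answer at $x$ is denoted $\hat F(x)$.

### 3.1 Cells and representative points

Fix an even integer $K$ and an integer $H\ge1$ with $K^{H+1}\le N$. We work on the subgrid $\mathcal X=[K^{H+1}]^d$.

A *shape* is a vector $h\in\{1,\dots,H\}^d$. The *cells* of shape $h$ are the aligned boxes with side lengths $\ell_i=K^{h_i}$, and their volume is $V_h=\prod_i\ell_i$. The *parents* of shape $h$ are the aligned boxes with side lengths $K\ell_i$. The parents partition $\mathcal X$, and each contains $K^d$ cells, called its children.

We divide the children of a parent into $M=(K/2)^d$ *groups*, each a $2\times\dots\times2$ array of adjacent cells. The cells of group $g$ are $g(e)$ for $e\in\{0,1\}^d$.

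Given offsets $o_1,\dots,o_S\in\prod_i[\ell_i]$, the *representative points* of a cell $u$ are
$$x_{u,s}=(\text{lowest corner of }u)+o_s,\qquad 1\le s\le S.$$
Let $\phi(y)=\max\{-1,\min\{1,y\}\}$.

> **Algorithm 1: Aggregated read-out**
>
> **Input:** a shape $h$, a parent $P$ of that shape, and offsets $o_1,\dots,o_S$.
>
> 1. Query $\hat F(x_{u,s})$ for every child $u$ of $P$ and every $s$.
> 2. For every group $g$ and every $s$, set $\hat D_{g,s}=\sum_{e}(-1)^{d-|e|}\hat F(x_{g(e),s})$.
> 3. For every group $g$, set $\displaystyle \hat G_g=\frac1S\sum_{s=1}^S\phi\Big(\frac{\hat D_{g,s}-mV_h}{\sigma\sqrt{V_h}}\Big)$.
> 4. **Return** $Y=\hat G+\epsilon$, where $\epsilon\sim\mathcal N(0,I_M)$ is independent noise.

With $F$ in place of $\hat F$, step 2 gives the sum of $f$ over the box
$$\{y:\ x_{g(0),s}<y\le x_{g(0),s}+\ell\}.$$
This box has volume $V_h$ and lies inside the union of the cells of $g$.

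### 3.2 Popularity of a word

Let $E_z\subseteq\mathcal X$ be the random set of points whose queries read word $z$. The *popularity* of $z$ in a cell $u$ is
$$p_z(u)=\frac{|E_z\cap u|}{|u|}.$$
Each query reads at most $t$ words, so on every tape
$$\sum_z p_z(u)\le t,\qquad \sum_z|E_z|\le t|\mathcal X|.\tag{1}$$

**Remark 1 (Comparison to GPOO).** Steps 3 and 4 are the feedback model of the GPOO algorithm of Zhang, Tsuchida and Ong (2022), applied to clipped box sums. In their setting, aggregation is a constraint on the learner. Here we choose it because it hides unpopular words. Averaging limits the effect of a word to the order of its popularity. Gaussian noise then limits the information it conveys to the order of the *square* of its popularity. The square is what allows us to sum over shapes by orthogonality.

**Remark 2 (Query complexity).** One run makes $SK^d$ non-adaptive queries. For our parameters this is $w^{O(1)}$, however large the cells are.

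## 4 Theoretical Analysis for Probe Complexity

All proofs are in Appendix A. For sums, the argument has three steps. An accurate simulator must reveal much information in every parent (Lemma 1). Only popular words can supply this information (Lemma 2). Finally, the contribution of a word, summed over all shapes, is bounded by the number of queries that read it (Lemma 3).

### 4.1 Sums over boxes

**Lemma 1.** Under Assumption 1 there is an integer $K_0$, depending only on $d$ and the law of $f(y)$, with the following property. If $K\ge K_0$ and the simulator is $SK^d$-accurate, then for every input to Algorithm 1,
$$I(R;Y)\ge\kappa K^d,\qquad \kappa=2^{-3d-13}.$$

**Lemma 2.** Fix a parent $P$ and draw the offsets independently and uniformly. The average of $I(R;Y)$ over the offsets is at most
$$2^{d+1}\Big(\mathbb E\sum_z\min\Big\{w,\sum_{u\subset P}p_z(u)^2\Big\}+\frac{tK^d}{S}\Big),$$
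where $u$ ranges over the children of $P$.

The next lemma is deterministic. The cap $w$ in it is essential, because a word read by every query is popular at every shape.

**Lemma 3.** Let $E\subseteq\mathcal X$ and $p(u)=|E\cap u|/|u|$. Then
$$\sum_h V_h\sum_{P\text{ of shape }h}\min\Big\{w,\sum_{u\subset P}p(u)^2\Big\}\le\Big(1+dH^d\sqrt{w/K}\Big)|E|.$$

**Theorem 1.** Under Assumption 1 there are $c,C>0$, depending only on $d$ and the law of $f(y)$, such that the following holds for $N\ge4$ and $w\ge\log N$. Every $w^C$-accurate $t$-probe simulator for prefix sums on $[N]^d$ satisfies
$$t\ge c\Big(\frac{\log N}{\log w}\Big)^d.$$

For Gaussian fields, closure under linear maps gives a matching simulator. It is the Haar construction of Meng et al. (2023) with a larger branching factor.

**Proposition 2.** Let the values $f(y)$ be standard Gaussian. There is $C'=C'(d)$ such that, for $C'\log^2N\le w\le N$, box sums have a simulator with at most $(10d\log N/\log w)^d$ probes and the following accuracy. Put $b=\lfloor\sqrt w\rfloor$. Under a single coupling, with probability at least $1-2^{-b/8}$, every answer is within $2^{-b/8}$ of the true sum.

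**Corollary 1 (Gaussian fields).** Fix $d$, and let $C'\log^2N\le w\le N$ and $Q\ge w^C$. The least number of probes of a $Q$-accurate simulator for box sums of Gaussian white noise is $\Theta((\log N/\log w)^d)$.

### 4.2 Parities over subcubes

Now let $f:\{0,1\}^n\to\mathbb F_2$ be uniform. A subcube is a string in $\{0,1,*\}^n$, and its aggregate is the parity of $f$ on it.

For $j\le n$, let $\mathcal L_j$ be the list of the $3^j$ subcubes in $\{0,1,*\}^j\times\{0\}^{n-j}$. These are the nodes of a product of $j$ binary trees of depth one. Let $\mathcal C_j\subseteq\mathbb F_2^{3^j}$ be the set of possible tables of true answers on $\mathcal L_j$.

**Lemma 4.** The set $\mathcal C_j$ is a linear code of dimension $2^j$ and minimum distance at least $2^j$. The true table is uniform on $\mathcal C_j$.

Thus only a word read by many queries can move the table from one codeword to another. Decoding with a random radius now plays the part of the Gaussian noise in Algorithm 1.

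**Theorem 2.** For every $t$-probe simulator of subcube parities and every $j\le n$, the simulated and true answers on $\mathcal L_j$ have total variation distance at least
$$1-5tw\,(3/4)^j.$$

**Corollary 2 (Beyond interval queries).** Let the domain be $[N]^d$, where $N\ge2$, $N^d=2^n$ and $d=d(n)$, and consider box parities of a uniformly random Boolean function.

(a) If $d=O(\log n)$, they have a truthful implementation with exactly the right distribution.

(b) Otherwise they have no close implementation, truthful or not.

In particular, parities over subcubes of $\{0,1\}^n$ have no close implementation, and neither do sums over subcubes.

### 4.3 Succinct range counting

A *range counting structure with redundancy $r$* encodes each $f\in\{0,1\}^{[N]^d}$ in $N^d+r$ bits, arranged in $w$-bit words. It answers every prefix-sum query exactly, by a decision tree making at most $t\ge1$ probes. A structure with small redundancy contains a simulator for a smaller grid.

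**Lemma 5.** Suppose such a structure exists, and let the integer $L\ge1$ satisfy
$$2^{2d+10}(r+1)\,t\,w\,L^{2d}\le N^d.$$
Then prefix sums of uniform bits on $[L]^d$ have a $2^dt$-probe simulator whose full table of answers is within total variation distance $1/2$ of the true table.

**Theorem 3.** For each $d$ there is $c>0$ such that, for $N\ge4$, $w\ge\log N$ and $0\le r<N^d$, every range counting structure with redundancy $r$ satisfies
$$t\ge c\left(\frac{\log\big(N^d/(r+1)\big)}{\log w}\right)^d.$$

For example, with $w=\Theta(\log N)$ and $r\le N^{d-\Omega(1)}$, queries need $\Omega((\log N/\log\log N)^d)$ probes.

## 5 Related Work

**Aggregated feedback.** Zhang, Tsuchida and Ong (2022) use noisy cell averages on a $K$-ary tree to optimise a Gaussian process, and control the posterior variance through mutual information. We take the observation model from them. They do not consider simulation or lower bounds.

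**Huge random objects.** Bogdanov and Wee (2004) implement subcube parities by recording past queries and detecting linear dependencies among them. Corollary 2 shows that some state is necessary. Cohen, Goldwasser and Vaikuntanathan (2015) and Cohen and Holmgren (2015) construct pseudorandom functions with subcube *products* under Diffie–Hellman assumptions. Their security is computational, so our results do not conflict with theirs.

**Sampling lower bounds.** Lovett and Viola (2012) showed that samplers of low sensitivity cannot generate a code whose dimension times distance greatly exceeds its length; see also Beck, Impagliazzo and Lovett (2012). The principle behind Theorem 2 is theirs. Our part is the observation that subcube aggregates on $O(\log n)$ coordinates already form such a code, together with a short entropy proof.

Viola (2023) proved a lower bound of order $\log N/\log\log N$, for logarithmic word size, on sampling all prefix sums of $N$ random bits. Theorem 1 raises the exponent to $d$, and needs accuracy only on short lists of queries. Orthogonality across shapes, which we use in Lemma 3, goes back to Roth (1954).

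**Range counting.** Pătraşcu and Viola (2010) proved Theorem 3 for $d=1$. Lemma 5 combines their device of publishing probed words with the link between succinct structures and samplers due to Viola (2012). Lower bounds whose exponent grows with $d$ are classical in the semigroup model (Chazelle 1990). In the cell-probe model, the bounds we know have exponent one for static counting (Pătraşcu 2007) and two for dynamic weighted counting (Larsen 2012). Those results allow much more space than Theorem 3 does, and we do not improve them in their own regimes.

## 6 Conclusion and future work

We showed that aggregated queries on subcubes have no close implementation, and that box parities have one exactly up to logarithmic dimension. By observing a simulator through aggregated feedback, we also found the probe complexity of Gaussian box sums in every fixed dimension, up to constant factors.

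Two questions remain. We give no matching upper bound for sums of *bits* when $d\ge2$, either for simulators or for succinct structures. Also, our distinguishers make few queries but may compute for a long time, so a computationally secure implementation of subcube parities is not excluded.

## Appendix A: Supplementary Theoretical Analysis

The proofs follow the order of the statements.

### Proof of Proposition 1

(a) On two tapes that differ only at $z$, a query follows the same path until it either reads $z$ or halts.

(b) Order the addresses. The chain rule and the independence of the words give
$$I(R;Y)=\sum_zI(R_z;Y,R_{<z})\le\sum_zI(R_z;Y,R_{-z})=\sum_zI(R_z;Y\mid R_{-z}).\qquad\square$$

### Proof of Lemma 1

Define $D_{g,s}$ and $G_g$ as in Algorithm 1, but from the true prefix sums. Different groups use disjoint parts of the field and the same offsets. Hence the $G_g$ are i.i.d. in $[-1,1]$. Let $\mu$ be their mean and $v$ their variance.

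*The variance is bounded below.* Put $\tilde D_{g,s}=(D_{g,s}-mV_h)/(\sigma\sqrt{V_h})$. This is a standardised sum of $V_h\ge K^d$ field values. The function $y\phi(y)$ is continuous and nonnegative, and for a standard Gaussian $\zeta$,
$$\mathbb E[\zeta\phi(\zeta)]=\mathbb P(|\zeta|\le1)>1/2.$$
By the central limit theorem and Fatou's lemma, $\mathbb E[\tilde D_{g,s}\phi(\tilde D_{g,s})]\ge1/2$ once $K_0$ is large.

Let $T_g$ be the standardised sum of $f$ over all $2^d$ cells of $g$. For each $s$, it equals $2^{-d/2}\tilde D_{g,s}$ plus an independent centred variable. Therefore $\mathrm{Cov}(G_g,T_g)\ge2^{-d/2}/2$, and Cauchy–Schwarz gives
$$v\ge2^{-d-2}.$$
This bound does not depend on $K$, so we may enlarge $K_0$ until
$$\tau:=\frac{2^d}{\sigma K^{d/2}}\le\frac v{16},\qquad \sqrt M\ge\frac{16}v.\tag{2}$$

*The read-out is correlated with the field.* Couple the tape and the field as in Definition 2, for the queries of step 1, and take $\epsilon$ independent of both. Let $\Omega$ be the event that all these answers are within $1$ of the truth. Then $\mathbb P(\Omega)\ge1/2$, and on $\Omega$ we have $|\hat G_g-G_g|\le\tau$ for all $g$.

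Put
$$U=G-\mu\mathbf 1,\qquad W=1_\Omega\,(Y-\mu\mathbf 1).$$
The variables $U_g^2$ are independent and lie in $[0,4]$. So $\|U\|^2$ has mean $vM$ and standard deviation at most $2\sqrt M$. Using (2),
$$\mathbb E\langle U,W\rangle=\mathbb E\big[1_\Omega\langle U,\hat G-\mu\mathbf 1\rangle\big]\ge\mathbb E\big[1_\Omega\|U\|^2\big]-2\tau M\ge\frac{vM}2-2\sqrt M-\frac{vM}8\ge\frac{vM}4.$$
Also $\mathbb E\|W\|^2\le4M+M=5M$.

*Correlation gives information.* Hoeffding's lemma gives $\ln\mathbb E e^{\lambda\langle U,y\rangle}\le\lambda^2\|y\|^2/2$ for every fixed $y$. Apply the Donsker–Varadhan inequality to the law of $U$ given $W=y$, and average over $y$. With $\lambda=v/20$,
$$I(U;W)\ge\lambda\,\mathbb E\langle U,W\rangle-\frac{\lambda^2}2\mathbb E\|W\|^2\ge\frac{v^2M}{160}.$$

The variable $W$ is a function of $(Y,1_\Omega)$, and $U\to R\to Y$ is a Markov chain. Hence
$$I(U;W)\le I(U;Y)+\ln2\le I(R;Y)+\ln2.$$
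By (2), $v^2M/320\ge0.8>\ln2$. It follows that
$$I(R;Y)\ge\frac{v^2M}{320}\ge2^{-3d-13}K^d.\qquad\square$$

### Proof of Lemma 2

First fix the offsets. Let $\hat p_z(u)$ be the fraction of indices $s$ with $x_{u,s}\in E_z$. By Proposition 1(a), it is a function of $R_{-z}$.

Fix $R_{-z}$, and let $\hat G^0$ be the value of $\hat G$ when $R_z=0$. A summand in step 3 can depend on $R_z$ only if one of its $2^d$ queries reads $z$, and it can change by at most $2$. Thus, for every value of $R_z$,
$$|\hat G_g-\hat G^0_g|\le2\sum_{u\in g}\hat p_z(u),\qquad\text{and so}\qquad \|\hat G-\hat G^0\|^2\le2^{d+2}\sum_{u\subset P}\hat p_z(u)^2.$$

Given this value of $R_{-z}$, the mutual information between $R_z$ and $Y$ is at most the average over $R_z$ of
$$\mathrm{KL}\big(\mathcal N(\hat G,I)\,\|\,\mathcal N(\hat G^0,I)\big)=\tfrac12\|\hat G-\hat G^0\|^2.$$
It is also at most the entropy $w\ln2$ of the word. Proposition 1(b) now gives
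$$I(R;Y)\le2^{d+1}\,\mathbb E\sum_z\min\Big\{w,\sum_{u\subset P}\hat p_z(u)^2\Big\}.$$

Next average over the offsets, with the tape fixed. The representative points of $u$ are independent and uniform in $u$, so the mean of $\hat p_z(u)^2$ is at most $p_z(u)^2+p_z(u)/S$. By concavity, the mean of the minimum is at most
$$\min\Big\{w,\sum_{u\subset P}p_z(u)^2\Big\}+\frac1S\sum_{u\subset P}p_z(u).$$
Summing over $z$ and using (1) completes the proof. $\square$

### Proof of Lemma 3

For a parent $P$, regard $p_P=(p(u))_{u\subset P}$ as an array indexed by $[K]^d$. Let $A_i$ replace each entry by the average along its line in direction $i$, and put $J=\prod_i(I-A_i)$. The $A_i$ are commuting orthogonal projections, so $I-J\preceq\sum_iA_i$. Hence
$$\|p_P\|^2\le\|Jp_P\|^2+\sum_i\|A_ip_P\|^2.$$

The entries of $p_P$ are nonnegative, so
$$\|A_ip_P\|^2=\frac1K\sum_{\text{lines in direction }i}(\text{sum along the line})^2\le\frac{\|p_P\|_1^2}K.$$
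The function $a\mapsto\min\{w,a\}$ is subadditive and at most $\sqrt{wa}$. Therefore
$$\min\{w,\|p_P\|^2\}\le\|Jp_P\|^2+d\sqrt{w/K}\,\|p_P\|_1.\tag{3}$$

For each shape, $V_h\sum_P\|p_P\|_1=|E|$. The second term of (3) therefore contributes $dH^d\sqrt{w/K}\,|E|$ in total.

For the first term, let $\Pi_a$ be the operator on $\mathbb R^{[K^{H+1}]}$ that averages over aligned intervals of length $K^a$. The differences $\Pi_a-\Pi_{a+1}$ are orthogonal projections with mutually orthogonal ranges. The same is then true of
$$\Delta_h=\bigotimes_{i=1}^d(\Pi_{h_i}-\Pi_{h_i+1}),\qquad h\in\{1,\dots,H\}^d.$$
On a child $u$ of $P$, the function $\Delta_h1_E$ is constant and equal to $(Jp_P)(u)$. By Bessel's inequality,
$$\sum_hV_h\sum_P\|Jp_P\|^2=\sum_h\|\Delta_h1_E\|^2\le|E|.\qquad\square$$

### Proof of Theorem 1

Take $K=2K_0d^2w^{2d+1}$. Since $w\ge2$, we have $K\le w^{C_1}$ for a constant $C_1$. If $N<K^2$, then $\log N/\log w<2C_1$, and the claim follows from $t\ge1$ when $c$ is small.

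Otherwise put
$$H=\lfloor\log N/\log K\rfloor-1,\qquad S=H^d.$$
Then $\log N/(3\log K)\le H\le w$ and $dH^d\sqrt{w/K}\le1$. Also $SK^d\le w^C$ with $C=d(1+C_1)$, so Lemma 1 applies.

By Lemmas 1 and 2, every parent $P$ of every shape satisfies
$$2^{-d-1}\kappa K^d\le\mathbb E\sum_z\min\Big\{w,\sum_{u\subset P}p_z(u)^2\Big\}+\frac{tK^d}S.$$
Multiply by $V_h$ and sum over all parents and shapes. For each shape, $\sum_PV_hK^d=|\mathcal X|$. Applying Lemma 3 to each set $E_z$, and then using (1), we obtain
$$2^{-d-1}\kappa H^d|\mathcal X|\le2\,\mathbb E\sum_z|E_z|+\frac{tH^d|\mathcal X|}S\le3t|\mathcal X|.$$
Thus $t\ge\kappa H^d/(3\cdot2^{d+1})$, where $H\ge\log N/(3C_1\log w)$. $\square$

### Proof of Proposition 2 and Corollary 1

Choose $C'$ so large that $K=\lfloor w^{1/(2d)}\rfloor\ge2$ and $b\ge12d\log N+10$. Put $H=\lceil\log N/\log K\rceil$. Since $\log K\ge(\log w)/(4d)$ and $w\le N$, we have $H\le5d\log N/\log w$ and $K^H\le N^2$. We simulate the field on $[K^H]^d$.

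*The simulator.* For every internal node of the $K$-ary tree on $[K^H]$, choose $K-1$ orthonormal vectors that are supported on the node, are constant on its children, and sum to zero. Give the root the normalised constant vector as well. Together these vectors form an orthonormal basis.

The indicator of an interval is orthogonal to the vectors of any non-root node that the interval contains or misses. So at most $2H$ nodes contribute to its expansion.

Take the $d$-fold tensor product of this basis. The coefficients of Gaussian white noise in it are independent standard Gaussians. Each $d$-tuple of nodes owns at most $K^d\le\sqrt w$ coefficients, so one word can supply $b$ bits for each of them.

These $b$ bits select one of $2^b$ intervals of equal Gaussian probability. The simulator uses the conditional mean $\tilde\zeta$ on that interval in place of the true coefficient $\zeta$. It returns the exact box sums of the resulting field $\tilde f$, reading at most $(2H)^d$ words.

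*Accuracy.* Couple each $\zeta$ to lie in its selected interval. The bounded intervals have total length at most $2\sqrt{2b}$. The two unbounded intervals contribute at most $2\sqrt{2\cdot2^{-b}}$ to $\mathbb E|\zeta-\tilde\zeta|$, by Cauchy–Schwarz. Hence
$$\mathbb E|\zeta-\tilde\zeta|\le2^{-b}\cdot2\sqrt{2b}+2\sqrt{2\cdot2^{-b}}\le5\cdot2^{-b/2}.$$

There are at most $N^{2d}$ coefficients, and every box error is at most $N^d\|f-\tilde f\|_2$. The expected largest box error is therefore at most
$$5N^{3d}2^{-b/2}\le2^{-b/4}.$$
Markov's inequality gives the proposition. This simulator is $Q$-accurate for every $Q$, so Corollary 1 follows from Theorem 1. $\square$

### Proof of Lemma 4

The table is a linear function of the restriction of $f$ to $\{0,1\}^j\times\{0\}^{n-j}$. This function is injective, since the list includes all $2^j$ points of that set. This proves the claims about dimension and uniformity.

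For the distance we use induction on $j$, the case $j=0$ being immediate. If a function $f$ on $\{0,1\}^j$ is nonzero, then at least two of
$$f(\cdot,0),\qquad f(\cdot,1),\qquad f(\cdot,0)+f(\cdot,1)$$
are nonzero. The table of $f$ is the concatenation of their three tables, so its weight is at least $2\cdot2^{j-1}$. $\square$

### Proof of Theorem 2

In this proof, entropy $\mathsf H$ is measured in bits. Put $D=2^j$. Let $A(R)\in\mathbb F_2^{3^j}$ be the simulated table, and let $1-\gamma$ be its total variation distance from a uniform codeword.

Draw $\rho$ uniformly from $[0,D/4)$, independently of everything else. Let $Y$ be the codeword within Hamming distance $\rho$ of $A(R)$ if there is one, and let $Y=\bot$ otherwise. Such a codeword is unique by Lemma 4.

*Lower bound on the entropy.* Couple the tape with a uniform codeword $U$ so that $\mathbb P(A(R)=U)=\gamma$. Then $\mathbb P(Y=U)\ge\gamma$, and Fano's inequality gives
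$$\mathsf H(Y\mid\rho)\ge I(U;Y\mid\rho)\ge\gamma D-1.\tag{4}$$

*Upper bound on the entropy.* Fix $z$ and $R_{-z}$, and let $k_z$ be the number of queries in $\mathcal L_j$ that read $z$. We claim that the probability over $\rho$ that $Y$ is a non-constant function of $R_z$ is at most $4k_z/D$. This is trivial if $k_z\ge D/4$.

Suppose $k_z<D/4$. Any two tables obtained by varying $R_z$ differ in at most $k_z$ places. If both are decoded, their codewords are at distance less than $3D/4$, and so are equal. Thus $Y$ can vary only if some of these tables are decoded and others are not. Their distances to $\mathcal C_j$ lie in an interval of length at most $k_z$, and $\rho$ must fall in that interval. This proves the claim.

Given $R_{-z}$ and $\rho$, the variable $Y$ takes at most $2^w$ values. Applying Proposition 1(b) for each fixed $\rho$ yields
$$\mathsf H(Y\mid\rho)\le\sum_z\mathsf H(Y\mid R_{-z},\rho)\le\frac{4w}D\,\mathbb E\sum_zk_z\le\frac{4wt\,3^j}D.$$
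Together with (4), this gives
$$\gamma\le4wt(3/4)^j+2^{-j}\le5wt(3/4)^j.\qquad\square$$

### Proof of Corollary 2

(a) The map from $f$ to its prefix parities is a bijection of $\mathbb F_2^{[N]^d}$. We may therefore read the prefix parities directly from the tape, as independent uniform bits. A box parity is the sum of at most $2^d$ of them. This simulator is truthful and has exactly the right distribution. It runs in time $2^d\,\mathrm{poly}(n)$, which is polynomial when $d=O(\log n)$.

(b) A polynomial-time simulator has $tw\le n^a$ for some constant $a$ and all large $n$. Put
$$j=\lceil\log_{4/3}(5n^{a+1})\rceil.$$
If $d$ is not $O(\log n)$, then $j\le d$ for infinitely many $n$. Subcubes of $\{0,1\}^d\subseteq[N]^d$ are boxes. By Theorem 2, for these $n$ the $3^j=\mathrm{poly}(n)$ queries of $\mathcal L_j$ distinguish the simulator from the truth with advantage at least $1-1/n$.

The subcube problem is the case $N=2$, $d=n$. An implementation of sums would give one of parities by reduction modulo $2$. $\square$

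### Proof of Lemma 5

Let $f$ be uniform. Prefix sums determine $f$, so the encoding is injective. Hence the law $\nu$ of the memory and the uniform law $\nu_0$ on all memories satisfy
$$\mathrm{KL}(\nu\|\nu_0)=r\ln2.$$
Extend the query trees arbitrarily to invalid memories, keeping their depth at most $t$.

The hypothesis implies $L\le N$. Choose $B=\lfloor N/L\rfloor^d\ge N^d/(2L)^d$ disjoint blocks of side $L$, and write $f_j$ for the restriction of $f$ to block $j$. A prefix sum relative to a block takes at most $2^dt$ probes, by inclusion–exclusion. So all prefix sums of one block take at most $q=2^dtL^d$ probes. Put $T=32(r+1)$. The hypothesis on $L$ gives
$$Tqw/B\le1/32.$$

Draw blocks $J_1,\dots,J_T$ independently and uniformly, and answer all their prefix queries in order. Let $\Gamma_k$ record the addresses and contents read while processing the first $k$ blocks.

*Fresh words are nearly uniform.* Let $\alpha_k$ be the KL divergence of the conditional law of $\Gamma_{k+1}$ under $\nu$ from that under $\nu_0$, given $(\Gamma_k,J_1,\dots,J_{k+1})$. The chain rule and data processing give
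$$\sum_{k<T}\mathbb E\alpha_k\le r\ln2,$$
with expectations taken under $\nu$. Fix $k<T$ with $\mathbb E\alpha_k\le1/32$.

*The next block is nearly uniform.* Given $J_1,\dots,J_k$, the record $\Gamma_k$ takes at most $2^{Tqw}$ values. The $f_j$ are independent, so
$$\sum_{j=1}^BI(f_j;\Gamma_k\mid J_1,\dots,J_k)\le Tqw.$$
Let $\beta_k$ be the KL divergence from uniform of the conditional law of $f_{J_{k+1}}$, given $(\Gamma_k,J_1,\dots,J_{k+1})$. The index $J_{k+1}$ is uniform and independent of $(f,J_1,\dots,J_k)$. Therefore $\mathbb E\beta_k\le Tqw/B\le1/32$.

*The simulator.* Fix an outcome of $(\Gamma_k,J_1,\dots,J_{k+1})$ that has positive probability and satisfies $\alpha_k+\beta_k\le1/16$. The simulator runs the query procedure for block $J_{k+1}$. It uses the recorded contents for addresses in $\Gamma_k$, and reads all other words from its tape.

The memory it sees has law $\nu_0$ conditioned on $\Gamma_k$, and its table of answers is a function of $\Gamma_{k+1}$. By Pinsker's inequality, this table is within distance $\sqrt{\alpha_k/2}$ of the table produced under $\nu$ conditioned on $\Gamma_k$. The latter consists of the prefix sums of $f_{J_{k+1}}$, so it is within distance $\sqrt{\beta_k/2}$ of the prefix sums of a uniform block. The total distance is at most $2\sqrt{1/32}<1/2$. $\square$

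### Proof of Theorem 3

Put $\Lambda=N^d/(r+1)\ge1$. Two cases are immediate when $c$ is small. If $t>w^d$, the claim follows from $\log\Lambda\le dw$. If $\Lambda\le w^{8d+22}$, it follows from $t\ge1$.

In the remaining case take $L=\lfloor\Lambda^{1/(4d)}\rfloor$. Then $4\le L\le N$ and $\log L\ge(\log\Lambda)/(8d)$. Moreover,
$$L^{2d}\le\sqrt\Lambda,\qquad 2^{2d+10}tw\le w^{3d+11}\le\sqrt\Lambda,$$
so Lemma 5 applies. The resulting simulator on $[L]^d$ is $Q$-accurate for every $Q$, and $w\ge\log L$. Theorem 1 for uniform bits gives, for a constant $c_1=c_1(d)>0$,
$$2^dt\ge c_1\Big(\frac{\log L}{\log w}\Big)^d\ge c_1\Big(\frac{\log\Lambda}{8d\log w}\Big)^d.\qquad\square$$
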